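\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}
\numberwithin{equation}{section}

\DeclareMathOperator{\Ry}{Ry}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SO}{\mathcal{SO}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}

\title[Generic faithfulness of the R\'enyi encoding]
{Generic faithfulness of the R\'enyi encoding of repetition-free syntactic
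objects: a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{91F20; 16Y60; 20N02}

\begin{document}

\begin{abstract}
Marcolli and Berwick encode syntactic objects as functions on a compact
manifold, realizing Merge as the semiring addition associated to the second
R\'enyi entropy. Their main theorem states that a dense open set of lexical
encodings distinguishes all trees built on the same pairwise distinct lexical
items. We replace their transversality argument by one mixed partial
derivative and a translation by constants. This proves the statement for every
finite lexicon and every temperature in the $L^p$ topologies,
$1\leq p<\infty$. In the smooth topology, which the original proof uses, the
statement is false: with ten or more lexical items it fails on a nonempty open
set, at all temperatures. For that topology our argument gives an explicit open
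set that contains all the faithful encodings and in which they are dense. For
trees with at most nine leaves, any given encoding lies in this set at
sufficiently high temperature. For the R\'enyi entropies of order $0<q<1$, the
same argument proves the smooth statement for every finite lexicon and every
temperature.
\end{abstract}

\maketitle

\section{Introduction}

In the mathematical formulation of Minimalism given in \cite{MCB}, syntactic
objects form the free commutative nonassociative magma on a finite lexicon.
Motivated by the search for a neurocomputational realization of Merge, Marcolli
and Berwick \cite{MB} represent this magma in a space of functions. They assign
a function to each lexical item and combine these functions pointwise, using
the addition of a thermodynamic semiring \cite{MarThor} built on the second
R\'enyi entropy. Their main result, the theorem of \cite[\S 4.3]{MB}, concerns
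the faithfulness of this representation. It states that, for a dense open set
of assignments, different trees on the same pairwise distinct lexical items
give different functions.

The proof in \cite{MB} first asserts that the locus where two bracketings of
the addition agree has positive codimension. It then applies the implicit
function theorem, smooths the singularities of the locus, and invokes the
transversality theorem, with a separate wall-crossing argument for three
leaves. The purpose of this paper is to give an elementary proof. We compute a
ratio of two partial derivatives in both bracketings and differentiate its
logarithm twice. This shows that two different bracketings cannot agree on an
open set on which no branch is lost. It then suffices to add a small constant
to each lexical function. The whole argument is in \S\ref{EmbSec}, after the
preliminaries of \S\ref{SetupSec}, and it uses only calculus.

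The proviso about lost branches is necessary, and it forces a correction. The
R\'enyi addition ignores the larger of its two arguments when they are far
apart, so the locus of agreement can have interior. The statement in \cite{MB}
names no topology, but its proof uses the smooth one. \emph{In the smooth
topology the statement is false}, even if the temperature may depend on the
assignment (Proposition~\ref{counter}). We prove the full statement in the
$L^p$ topologies, $1\leq p<\infty$, and in the smooth topology we prove it on
an explicit open set outside which no assignment is faithful
(Theorem~\ref{main}). The smooth statement follows at high temperature for
trees with at most nine leaves, and nine is optimal (Corollary~\ref{nine}). It
holds for all sizes and temperatures if the order $2$ of the entropy is replaced
by an order $0<q<1$ (Corollary~\ref{orderq}). Like the theorem of \cite{MB},
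these results concern trees without repeated lexical items.

Several ingredients come from earlier work. Ratios of partial derivatives as a
test for how variables are grouped go back to Sono and to Leontief
\cite{Leon}. They were developed for functions computed on binary trees by
Farhoodi, Filom, Jones and Kording \cite{FFJK}. Taking a mixed derivative of
the logarithm of such a ratio is the device of the classical Saint-Robert
criterion in nomography. The interpretation of the gradient as a probability
distribution on the leaves is familiar from nested logit models (see
\cite{Gal}), and distinguishing two trees by three of their leaves is standard
in phylogenetics \cite{SeSt}. The loss of a leaf next to a balanced tree on
eight leaves, and the role of the inequalities $\log 7<2<\log 8$, were observed
in \cite[Appendix~A]{MB}, in connection with the recovery of input phases. Our
counterexample adds one leaf to the example given there.

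The closest general result is due to Huang and Lehtonen
\cite[Theorem~4.3.1]{HuLe}: in a commutative nonassociative magma with a
neutral element, different trees on the same distinct variables define
different operations. It applies to the R\'enyi addition on
$\R\cup\{\infty\}$, and offers another route to the $L^p$ statement and to
Corollary~\ref{orderq}. However, it only provides some input at which two trees
differ. The smooth topology requires such inputs near prescribed points, and
for the second R\'enyi entropy these cannot be obtained by analytic
continuation. None of the results just mentioned is assumed in the proofs below.

\section{Syntactic Objects and the R\'enyi Entropy}\label{SetupSec}

\subsection{Summary of the model}\label{ModelSec}

Let $\SO_0$ be a finite set of $N$ lexical items and let $(\SO,\M)$ be the
free commutative magma on $\SO_0$. Its elements, the syntactic objects, are the
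nonplanar full binary rooted trees with leaves labelled by $\SO_0$. Fix an
inverse temperature $\beta>0$. For $y,z\in\R$ set
\begin{equation}\label{plus}
 y\oplus z=\min_{\lambda\in[0,1]}
 \{\lambda y+(1-\lambda)z-\beta^{-1}S(\lambda)\},
\end{equation}
where, except in \S\ref{OrderSec},
\[
 S(\lambda)=\Ry_2(\lambda)=-\log(\lambda^2+(1-\lambda)^2).
\]
The operation $\oplus$ is commutative, so we can define functions $\B_T$ on
$\R^N=\R^{\SO_0}$ by
\[
 \B_\alpha(x)=x_\alpha\quad(\alpha\in\SO_0),\qquad
 \B_{\M(P,Q)}=\B_P\oplus\B_Q .
\]
Each expression minimized in \eqref{plus} is $1$-Lipschitz in $(y,z)$ for the
maximum norm. Hence so is $\oplus$, and by induction
\begin{equation}\label{Lip}
 |\B_T(x)-\B_T(x')|\leq\max_\alpha|x_\alpha-x'_\alpha| .
\end{equation}

Let $X$ be a compact smooth manifold of positive dimension, with the volume
measure of a Riemannian metric. The space of \emph{lexical encodings} is
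\[
 \E=\cC^\infty(X,\R)^{\SO_0}=\cC^\infty(X,\R^N).
\]
An encoding $\varphi=(\varphi_\alpha)\in\E$ represents $T$ by the continuous
function
\[
 \varphi_{S,\beta}(T)=\B_T\circ\varphi .
\]
This is the map of \cite[\S 4]{MB}. By the recursion for $\B_T$, it is a
morphism of magmas from $(\SO,\M)$ to $(\cC(X,\R),\oplus)$, so only its
faithfulness is at issue.

From now on, a \emph{tree} is a syntactic object whose leaves have pairwise
distinct labels, and we regard its set of leaves $L(T)$ as a subset of $\SO_0$.
There are finitely many trees. For a set $\cP$ of pairs of distinct trees, let
\[
 \G_\beta(\cP)=\{\varphi\in\E \mid
 \varphi_{S,\beta}(T)\neq\varphi_{S,\beta}(T')
 \text{ for all }(T,T')\in\cP\}
\]
be the set of encodings that are faithful on $\cP$. Let $\cP_n$ consist of all
pairs $T\neq T'$ with $L(T)=L(T')$ and at most $n$ leaves.

\begin{question}\label{ques}
Is $\G_\beta(\cP_N)$ open and dense in $\E$?
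\end{question}

Openness will be immediate from \eqref{Lip}, so the theorem of
\cite[\S 4.3]{MB} amounts to an affirmative answer.

\subsection{The second R\'enyi entropy}\label{RenyiSec}

The minimizer in \eqref{plus} is computed in \cite[\S 3.2.1]{MB}. It takes a
simpler form in terms of the ratio $\lambda/(1-\lambda)$.

\begin{lemma}\label{gate}
If $|y-z|\geq 2/\beta$, then $y\oplus z=\min\{y,z\}$. On the strip
$|y-z|<2/\beta$, the function $y\oplus z$ is smooth, with partial derivatives
$\lambda$ and $1-\lambda$, where $0<\lambda<1$ and
\[
 \log\frac{\lambda}{1-\lambda}=g(y-z),\qquad
 g(\delta)=-\artanh(\beta\delta/2).
\]
\end{lemma}

\begin{proof}
The function
\[
 S'(\lambda)=2\,\frac{(1-\lambda)^2-\lambda^2}{(1-\lambda)^2+\lambda^2}
 =-2\tanh\Bigl(\log\frac{\lambda}{1-\lambda}\Bigr)
\]
decreases strictly from $2$ to $-2$. The expression minimized in \eqref{plus}
has derivative $y-z-\beta^{-1}S'(\lambda)$. If $|y-z|\geq2/\beta$, it is
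therefore monotone, with values $z$ and $y$ at the endpoints. Otherwise its
minimum is at the solution $\lambda$ of $S'(\lambda)=\beta(y-z)$, which is given
by the stated formula and is smooth in $(y,z)$. The derivative with respect to
$\lambda$ vanishes there, so the chain rule gives the partial derivatives
$\lambda$ and $1-\lambda$.
\end{proof}

The only property of $g$ that we use is that $g''$ does not vanish identically
on any interval.

\subsection{Pruned trees}\label{PruneSec}

By Lemma~\ref{gate}, a branch has no effect when its value exceeds that of its
sibling by $2/\beta$ or more. We remove such branches.

\begin{definition}\label{prune}
For $x\in\R^N$, the \emph{pruned tree} $T[x]$ is defined by $\alpha[x]=\alpha$
for $\alpha\in\SO_0$, and
\[
 \M(P,Q)[x]=
 \begin{cases}
  P[x] & \text{if } \B_Q(x)-\B_P(x)\geq 2/\beta,\\
  Q[x] & \text{if } \B_P(x)-\B_Q(x)\geq 2/\beta,\\
  \M(P[x],Q[x]) & \text{otherwise.}
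 \end{cases}
\]
We write $\Omega_T$ for the open set of $x$ such that
$|\B_P(x)-\B_Q(x)|<2/\beta$ for the two branches $P,Q$ at every non-leaf vertex
of $T$.
\end{definition}

Thus $T[x]=T$ for $x\in\Omega_T$, and $T[x]$ has fewer leaves than $T$ for
$x\notin\Omega_T$. Induction on $T$, with Lemma~\ref{gate}, gives
\begin{equation}\label{pruned}
 \B_T(x)=\B_{T[x]}(x)\qquad\text{and}\qquad x\in\Omega_{T[x]} .
\end{equation}

\begin{remark}\label{nonempty}
The set $\Omega_T$ is nonempty. Indeed, give each leaf of depth $d$ the value
$d\beta^{-1}\log 2$. Since $y\oplus y=y-\beta^{-1}\log2$, every vertex of depth
$d$ then has this value, so siblings have equal values.
\end{remark}

\section{Embedding syntactic objects}\label{EmbSec}

\subsection{Reconstructing the tree}\label{RecSec}

On $\Omega_T$ the function $\B_T$ is smooth. We write
$a^T=(a^T_\ell)_{\ell\in\SO_0}$ for its gradient, so that
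$a^T_\ell=\partial_\ell\B_T$. For $T=\M(P,Q)$, Lemma~\ref{gate} gives
\begin{equation}\label{chain}
 a^T=\lambda\,a^P+(1-\lambda)\,a^Q,\qquad
 \log\frac{\lambda}{1-\lambda}=g(\B_P-\B_Q).
\end{equation}
By induction, $a^T$ is a probability distribution with support exactly $L(T)$.
Conditioning it on $L(P)$ or on $L(Q)$ gives $a^P$ or $a^Q$, respectively.

\begin{lemma}\label{rigid}
If $a^T=a^{T'}$ on a nonempty open set $W\subset\Omega_T\cap\Omega_{T'}$, then
$T=T'$.
\end{lemma}

\begin{proof}
Comparing supports gives $L(T)=L(T')$. We use induction on the number of
leaves, the case of one leaf being clear. Write $T=\M(P,Q)$ and
$T'=\M(P',Q')$. If the two roots divide the leaves in the same way, say
$L(P)=L(P')$, then conditioning gives $a^P=a^{P'}$ and $a^Q=a^{Q'}$ on $W$, and
$T=T'$ by induction.

Otherwise some branch of $T$, say $P$, shares leaves with both branches of
$T'$. Choose $j\in L(Q)$, name the branches of $T'$ so that $j\in L(P')$, and
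choose $i\in L(P)\cap L(P')$ and $k\in L(P)\cap L(Q')$. Computing
$\log(a^T_i/a^T_j)=\log(a^{T'}_i/a^{T'}_j)$ from \eqref{chain}, we get
\[
 g(\B_P-\B_Q)+\log a^P_i-\log a^Q_j=\log a^{P'}_i-\log a^{P'}_j
 \qquad\text{on }W.
\]
Since $j$ is not a leaf of $P$, and $k$ is not a leaf of $Q$ or of $P'$, the
operator $\partial_j\partial_k$ annihilates all four logarithms. What remains
is
\[
 -g''(\B_P-\B_Q)\,a^P_k\,a^Q_j=0 .
\]
Hence $g''$ vanishes on the image of $W$ under $\B_P-\B_Q$. This image contains
an interval, because $\partial_k(\B_P-\B_Q)=a^P_k>0$, and we have a
contradiction.
\end{proof}

\begin{corollary}\label{generic}
There is a nowhere dense set $Z\subset\R^N$ such that, for $x\notin Z$ and all
trees $T,T'$, one has $\B_T(x)=\B_{T'}(x)$ if and only if $T[x]=T'[x]$.
\end{corollary}

\begin{proof}
For trees $R\neq R'$, the set
$\{x\in\Omega_R\cap\Omega_{R'}\mid\B_R(x)=\B_{R'}(x)\}$ is relatively closed in
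an open set, and it has empty interior by Lemma~\ref{rigid}. It is therefore
nowhere dense. Take for $Z$ the union of these finitely many sets, and apply
\eqref{pruned}.
\end{proof}

\subsection{Translations and embeddings of syntactic objects}\label{MainSec}

Let $D_{T,T'}$ be the interior of the set $\{x\in\R^N\mid T[x]\neq T'[x]\}$, and
let
\[
 \V_\beta(\cP)=\{\varphi\in\E\mid
 \varphi(X)\text{ meets }D_{T,T'}\text{ for all }(T,T')\in\cP\}.
\]
This set is open in the uniform topology. Its definition involves only the
threshold comparisons of Definition~\ref{prune}.

\begin{theorem}\label{main}
Let $\SO_0$ be any finite lexicon, let $\beta>0$, and let $\cP$ be any set of
pairs of distinct trees without repeated labels, for instance $\cP=\cP_N$.
\begin{enumerate}
\item In each $\cC^r$ topology, $0\leq r\leq\infty$, the set $\G_\beta(\cP)$ is
a dense open subset of $\V_\beta(\cP)$.
\item The set $\V_\beta(\cP)$ contains every $\varphi$ whose image meets
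$\Omega_T$ for each tree $T$ occurring in $\cP$.
\item In each $L^p$ topology, $1\leq p<\infty$, the set $\G_\beta(\cP)$ is open
and dense in all of $\E$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\G$ and $\V$ for the two sets. By \eqref{Lip}, the map
$\varphi\mapsto\B_T\circ\varphi$ is continuous for the $L^p$ norms. As $\cP$ is
finite, $\G$ is open in the $L^p$ topologies, hence also in the finer $\cC^r$
topologies.

(1) The open set where $\B_T\neq\B_{T'}$ lies in $D_{T,T'}$ by \eqref{pruned},
so $\G\subset\V$. Given $\varphi\in\V$, choose for each pair in $\cP$ a point
$t_{T,T'}\in X$ with $\varphi(t_{T,T'})\in D_{T,T'}$. The union of the finitely
many translates $Z-\varphi(t_{T,T'})$ is nowhere dense, so there are arbitrarily
small $c\in\R^N$ with
\[
 \varphi(t_{T,T'})+c\in D_{T,T'}\smallsetminus Z
 \qquad\text{for all }(T,T')\in\cP .
\]
By Corollary~\ref{generic}, $\varphi+c\in\G$. Thus $\G$ is dense in $\V$.

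(2) Let $(T,T')\in\cP$, and assume by symmetry that $\#L(T)\geq\#L(T')$. For
$x\in\Omega_T$ we have $T[x]=T$, while $T'[x]$ either equals $T'$ or has fewer
leaves than $T$. Hence $\Omega_T\subset D_{T,T'}$.

(3) Let $\varphi\in\E$. For each tree $T$ choose a point $x^T\in\Omega_T$, by
Remark~\ref{nonempty}. Choose distinct points $t_T\in X$ and smooth functions
$\chi_T:X\to[0,1]$ with disjoint supports and $\chi_T(t_T)=1$. The encoding
\[
 \psi=\varphi+\sum_T\chi_T\cdot\bigl(x^T-\varphi(t_T)\bigr)
\]
satisfies $\psi(t_T)=x^T$, so $\psi\in\V$ by (2). As the supports shrink,
$\psi\to\varphi$ in $L^p$. Thus $\V$ is $L^p$-dense in $\E$, and by (1) so
is $\G$.
\end{proof}

Part (3) with $\cP=\cP_N$ is the statement of \cite[\S 4.3]{MB}, in the $L^p$
topology. Taking for $\cP$ all pairs of distinct trees, it also separates trees
with different sets of leaves. Parts (1) and (2) give the smooth statement in
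the regime discussed in \cite[\S 4.5]{MB}, where the minimizers for the trees
being compared lie in $(0,1)$ at every point of $X$. In fact, one such point
for each tree is enough.

\section{Size constraints and the smooth topology}\label{SizeSec}

The proof of the embedding theorem is now complete. In this section we show
that the restriction to $\V_\beta(\cP)$ in the smooth topology cannot be
omitted, and we give two settings in which it holds automatically.

\subsection{An open set of unfaithful encodings}\label{CounterSec}

\begin{proposition}\label{counter}
Suppose $N\geq10$. There are a pair $(T,T')\in\cP_{10}$ and a nonempty set
$\mathcal{U}\subset\E$, open in every $\cC^r$ topology, such that
$\varphi_{S,\beta}(T)=\varphi_{S,\beta}(T')$ for all $\varphi\in\mathcal{U}$
and all $\beta>0$.
\end{proposition}

\begin{proof}
Number ten of the lexical items $1,\dots,10$. Let $R$ be a balanced tree on
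$1,\dots,8$, and set
\[
 T=\M(\M(R,9),10),\qquad T'=\M(\M(R,10),9).
\]
Let $m(x)=(x_1+\dots+x_8)/8$, and let $U\subset\R^N$ be the open cone where
$x_9>m(x)$ and $x_{10}>m(x)$. Taking $\lambda=1/2$ in \eqref{plus} gives
$y\oplus z\leq(y+z)/2-\beta^{-1}\log2$. Applying this at the three levels of
$R$, we get
\[
 \B_R(x)\leq m(x)-\beta^{-1}\log 8<m(x)-2/\beta .
\]
By Lemma~\ref{gate}, $\B_T=\B_R=\B_{T'}$ on $U$, for every $\beta$. Take
$\mathcal{U}=\{\varphi\mid\varphi(X)\subset U\}$, which contains constant
encodings and is open because $X$ is compact.
\end{proof}

In particular the locus $\B_T=\B_{T'}$ has interior, contrary to the
codimension assertion in the proof in \cite[\S 4.3]{MB}. The standing
assumptions of \cite{MB} do not exclude the example: being an open cone,
$\mathcal{U}$ contains arbitrarily small encodings with linearly independent
components.

\begin{remark}\label{three}
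If $\beta$ is fixed, density in the $\cC^r$ topologies fails as soon as
$N\geq3$. Indeed $(x_1\oplus x_2)\oplus x_3=x_1=(x_1\oplus x_3)\oplus x_2$
whenever $x_2,x_3>x_1+2/\beta$.
\end{remark}

\subsection{Uniform bound and high temperature regime}\label{HighTSec}

The failure in Remark~\ref{three} disappears for bounded encodings when
$\beta$ is small. Write
$\|\varphi\|_\infty=\max_{\alpha,t}|\varphi_\alpha(t)|$.

\begin{corollary}\label{nine}
For any $N$ and $\beta$, and in each $\cC^r$ topology, the encodings that are
faithful on $\cP_9$ are open and dense in the ball
$\beta\|\varphi\|_\infty<1/40$. Consequently,
$\bigcup_{\beta>0}\G_\beta(\cP_N)$ is $\cC^r$-dense in $\E$ if and only if
$N\leq9$.
\end{corollary}

\begin{proof}
Using the concavity of the logarithm twice, for $0<\lambda<1$ we have
\[
 S(\lambda)-\beta(\lambda y+(1-\lambda)z)
 \leq\lambda\log\frac{e^{-\beta y}}{\lambda}
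 +(1-\lambda)\log\frac{e^{-\beta z}}{1-\lambda}
 \leq\log(e^{-\beta y}+e^{-\beta z}).
\]
Thus $e^{-\beta(y\oplus z)}\leq e^{-\beta y}+e^{-\beta z}$. Also
$y\oplus z\leq\min\{y,z\}$. By induction, on the open cube $K$ where
$\beta\max_\alpha|x_\alpha|<1/40$, every tree $P$ satisfies
\[
 -\tfrac1{40}-\log\#L(P)<\beta\,\B_P<\tfrac1{40}.
\]
Since $\frac1{20}+\log7<2$, for $x\in K$ there is no pruning at a vertex whose
two branches have at most seven leaves each. In a tree $T$ with at most nine
leaves, the only other possible vertex is the root of $T=\M(P,\alpha)$, with
$\#L(P)=8$. There $\beta(\B_P(x)-x_\alpha)<\frac1{20}$, so only $\alpha$ can be
removed. Hence $T$ is determined by $T[x]$ and $L(T)$: if a leaf is missing,
merge it at the root. It follows that $K\subset D_{T,T'}$ for all
$(T,T')\in\cP_9$. The ball therefore lies in $\V_\beta(\cP_9)$, and
Theorem~\ref{main}(1) gives the first assertion.

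Any given $\varphi$ lies in the ball for small $\beta$. This proves the second
assertion for $N\leq9$, and Proposition~\ref{counter} proves it for $N\geq10$.
\end{proof}

\subsection{R\'enyi entropies of smaller order}\label{OrderSec}

Branches are lost because $\Ry_2$ has finite slope at $0$ and $1$. For R\'enyi
entropies of order less than one the slope is infinite, and our proof applies
without pruning.

\begin{corollary}\label{orderq}
Let $0<q<1$, and in \eqref{plus} take
$S(\lambda)=(1-q)^{-1}\log(\lambda^q+(1-\lambda)^q)$. For every finite lexicon
and every $\beta>0$, the encodings $\varphi$ for which $\varphi_{S,\beta}$ is
injective on trees without repeated labels form a dense open subset of $\E$, in
each $\cC^r$ topology, $0\leq r\leq\infty$.
\end{corollary}

\begin{proof}
On $(0,1)$ the function $\lambda^q+(1-\lambda)^q$ is positive with negative
second derivative, so $S''<0$. Moreover $S'(1-\lambda)=-S'(\lambda)$, and
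$S'(\lambda)\sim q(1-q)^{-1}\lambda^{q-1}$ as $\lambda\to0$. Thus $S'$ is an
analytic diffeomorphism from $(0,1)$ onto $\R$. As in Lemma~\ref{gate},
$y\oplus z$ is smooth, now on all of $\R^2$, with partial derivatives
$\lambda=(S')^{-1}(\beta(y-z))$ and $1-\lambda$. We have
$\log(\lambda/(1-\lambda))=g(y-z)$ for an analytic function $g$ on $\R$.

If $g''$ vanished on an interval, then $g$ would be affine on $\R$, and
$\log(\lambda/(1-\lambda))$ would be an affine function of $S'(\lambda)$. Their
rates of growth as $\lambda\to0$ rule this out. Since \eqref{Lip} still holds,
the proofs of \S\ref{EmbSec} apply with $\Omega_T=\R^N$ and $T[x]=T$. Then
$\V_\beta(\cP)=\E$ for every $\cP$, and Theorem~\ref{main}(1) is the assertion.
\end{proof}

\subsection{Repetitions}\label{RepSec}

The hypothesis of distinct labels cannot be dropped, for any of these entropies
or topologies. From \eqref{plus} we have $y\oplus y=y-\beta^{-1}\log2$ and
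$(y+c)\oplus(z+c)=(y\oplus z)+c$. Therefore
\[
 (y\oplus y)\oplus(z\oplus z)=(y\oplus z)-\beta^{-1}\log2
 =(y\oplus z)\oplus(y\oplus z),
\]
and for $N\geq2$ no $\varphi_{S,\beta}$ is injective on all of $\SO$. If the
occurrences of an item are given separate labels, as suggested in
\cite[\S 4.4]{MB}, and their number is bounded, then Theorem~\ref{main} applies
to the enlarged lexicon.

\section{Conclusions}

For trees without repeated labels, faithfulness rests on one property of the
semiring addition: the logarithm of the ratio of its partial derivatives is
nowhere an affine function of $y-z$. This gives the following answers to
Question~\ref{ques}.
\begin{itemize}
\item For the second R\'enyi entropy and the $L^p$ topologies,
$1\leq p<\infty$, the answer is affirmative for all $N$ and $\beta$
(\S\ref{MainSec}).
\item For the same entropy and the smooth topology, the faithful encodings form
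a dense open subset of $\V_\beta(\cP_N)$, but they are not dense in $\E$ for
$N\geq3$. If $\beta$ may depend on the encoding, they are dense exactly when
$N\leq9$ (\S\ref{CounterSec} and \S\ref{HighTSec}).
\item For the R\'enyi entropies of order $0<q<1$, the answer is affirmative in
the smooth topology for all $N$ and $\beta$ (\S\ref{OrderSec}).
\end{itemize}

\begin{thebibliography}{9}

\bibitem{FFJK} R.~Farhoodi, K.~Filom, I.~S.~Jones, K.~P.~Kording,
\emph{On functions computed on trees}, Neural Computation \textbf{31} (2019);
arXiv:1904.02309.

\bibitem{Gal} A.~Galichon, \emph{On the representation of the nested logit
model}, arXiv:1907.08766.

\bibitem{HuLe} J.~Huang, E.~Lehtonen, \emph{The associative-commutative
spectrum of a binary operation}, Discrete Mathematics \textbf{346} (2023),
no.~10, 113535. The theorem number refers to arXiv:2202.11826.

\bibitem{Leon} W.~Leontief, \emph{Introduction to a theory of the internal
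structure of functional relationships}, Econometrica \textbf{15} (1947), no.~4,
361--373.

\bibitem{MB} M.~Marcolli, R.~C.~Berwick, \emph{Encoding syntactic objects and
Merge operations in function spaces}, Mathematical Neuroscience and
Applications \textbf{6} (2026), article no.~3, 1--57; arXiv:2507.13501.

\bibitem{MCB} M.~Marcolli, N.~Chomsky, R.~C.~Berwick, \emph{Mathematical
Structure of Syntactic Merge: An Algebraic Model for Generative Linguistics},
MIT Press, 2025.

\bibitem{MarThor} M.~Marcolli, R.~Thorngren, \emph{Thermodynamic semirings},
Journal of Noncommutative Geometry \textbf{8} (2014), 337--392;
arXiv:1108.2874.

\bibitem{SeSt} C.~Semple, M.~Steel, \emph{Phylogenetics}, Oxford University
Press, 2003.

\end{thebibliography}

\end{document}
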